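# A sharp regularity threshold for Bayes map iterated filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far log concavity can be relaxed in the convergence theorem for the exact Bayes map recursion with Gaussian perturbations. There are continuous log-likelihoods with a unique maximizer, arbitrarily close to a quadratic, and summable non-monotone perturbation scales for which the iterates accumulate at every point mass. The threshold is an integral test. Consider log-likelihoods with a well-separated maximum and local modulus of continuity $o(\omega)$, with $\omega$ concave, and scales $\sigma_n\le b_n\downarrow0$. Convergence holds throughout this class if and only if $\int_{1/n}^{b_n}\omega(r)\,dr/r$ is bounded above. Dini continuity is the sharp requirement under $\sum\sigma_n^2<\infty$, and $O(1/n)$ is the sharp bound on the scales under continuity alone.

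*Keywords:* Iterated filtering, Bayes map, Counterexample, Dini condition, Cooling schedule

## 1. Introduction

Iterated filtering maximizes the likelihood of a partially observed Markov model without evaluating its transition densities (Ionides et al., 2006, 2011). The Bayes map version of Ionides et al. (2015) alternates a random perturbation of the parameter with the Bayes update used in data cloning (Lele et al., 2007). Its original analysis sends the number of iterations to infinity first and the perturbation scale to zero afterwards. Nguyen (2016) let the scale $\sigma_n$ change with the iteration. He proved convergence to the maximum likelihood estimator (MLE) for smooth, strongly concave log-likelihoods when $\sum\sigma_n^2<\infty$, and suggested that concavity could be weakened.

Later work removed concavity and treated more general recursions. Gerber and Douc (2022) allow any polynomial decay of the scales, under conditions that include local Lipschitz continuity, by inserting Student-$t$ perturbations. Chen et al. (2024) treat state-space models on compact parameter sets under smoothness conditions, using either such insertions or truncated Gaussian perturbations of scale $o(1/n)$. Wheeler et al. (2025) extend that theory to panel models. All of these conditions are sufficient ones. We know of no earlier result showing how much regularity is necessary.

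We answer this question for the recursion of Nguyen (2016), which has one Gaussian perturbation per iteration and no Monte Carlo error. We show that concavity cannot be replaced by continuity, even if the maximum is well separated and $\sum\sigma_n<\infty$. For a generic small continuous perturbation of a quadratic log-likelihood, a suitable non-monotone schedule carries the iterates close to every point of the parameter space, infinitely often. Theorem 9 gives the exact trade-off between regularity and the size of the scales. For a well-separated maximum with local modulus of continuity $\omega$, the main cases are as follows (Corollary 10).

| Scales allowed | Convergence always holds if | Counterexamples exist if |
|---|---|---|
| $\sum\sigma_n^2<\infty$ | $\int_0^1\omega(r)\,dr/r<\infty$ | this integral diverges |
| $\sigma_n\le n^{-a}$, $0<a<1$ | $\omega(r)\log(1/r)\to0$ | $\limsup\omega(r)\log(1/r)=\infty$ |
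| $\sigma_n\le b_n\downarrow0$, continuity only | $nb_n$ is bounded | $nb_n$ is unbounded |

Several ideas are borrowed. The counterexample chains together many instances of "survival of the flattest" (Wilke et al., 2001), where mutation favours a broad low peak over a narrow high one. The matching convergence proof applies the suffix-averaging argument for stochastic gradient descent (Shamir and Zhang, 2013) to a Feynman–Kac path measure (Del Moral, 2004). The Baire category step is the classical one from the divergence theory of Fourier series, where the first two conditions in the table also occur (Zygmund, 2002).

Section 2 sets up the recursion and the regularity classes. Section 3 gives the construction, the matching bound and the resulting theorem.

## 2. Problem definition

Let $\ell:\mathbb R^d\to\mathbb R$ be the log-likelihood of fixed data. Only $\ell$ enters the recursion. Any function that is bounded above is, up to a constant, the log-likelihood of one successful Bernoulli trial, so we treat $\ell$ as a given function.

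Write $U(x,r)$ for the open Euclidean ball and $v_d$ for the volume of $U(0,1)$. Let $\xi$ be a standard normal vector, with density $K$. For a measure $\mu$ and $\sigma\ge0$, let $K_\sigma\mu$ be the convolution of $\mu$ with the law of $\sigma\xi$. Starting from a probability measure $\pi_0$, define

$$
\pi_n=B_n(\pi_{n-1}),\qquad B_n(\mu)(d\theta)=\frac{e^{\ell(\theta)}\,K_{\sigma_n}\mu(d\theta)}{\int e^{\ell}\,dK_{\sigma_n}\mu}.\tag{1}
$$

An *envelope* is a positive nonincreasing sequence $b_n\to0$. A schedule $(\sigma_n)$ is *admissible* if $0<\sigma_n\le b_n$ for all $n$.

A *modulus* is a bounded, nondecreasing, concave function $\omega:(0,\infty)\to(0,\infty)$. Then $\omega(r)/r$ is nonincreasing. We allow $\omega\equiv1$. Set

$$
I_\omega(u,v)=\int_u^v\frac{\omega(r)}r\,dr,\qquad \Lambda_n(\omega)=I_\omega(1/n,\,b_n),
$$

with $I_\omega(u,v)=0$ when $u\ge v$.

**Assumption 1.** *The function $\ell$ is Borel, and there is $\theta_\star$ such that $\sup_{|\theta-\theta_\star|\ge\delta}\ell(\theta)<\ell(\theta_\star)$ for every $\delta>0$.*

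**Assumption 2.** *The modulus $\omega$ has $\omega(0+)=0$, and $|\ell(x)-\ell(y)|\le\omega(|x-y|)$ for distinct $x,y$ in a neighbourhood of $\theta_\star$.*

If $\ell$ is continuous near $\theta_\star$, Assumption 2 holds for some modulus. For an arbitrary modulus $\omega$, let $\mathcal L_\omega$ be the set of $\ell$ that satisfy Assumption 1 and, on some neighbourhood $V$ of $\theta_\star$,

$$
\sup\{|\ell(x)-\ell(y)|:\ x,y\in V,\ |x-y|\le r\}=o(\omega(r))\qquad(r\to0).
$$

Our counterexamples have the form $\ell_0+g$, with $\ell_0$ as follows.

**Assumption 3.** *The function $\ell_0$ is locally Lipschitz, and $\ell_0(\theta)\to-\infty$ as $|\theta|\to\infty$.*

The perturbation $g$ lies in the Banach space $\mathcal C_\omega$, the closure of the compactly supported Lipschitz functions under

$$
\|g\|_\omega=\sup_x|g(x)|+\sup_{x\ne y}\frac{|g(x)-g(y)|}{\omega(|x-y|)}.
$$

We write $\Rightarrow$ for weak convergence. In these terms, the result whose limits we study is the following. It is not used in our proofs.

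**Theorem 4** (Nguyen, 2016, Theorem 11). *Suppose that $\ell$ is twice differentiable and that the spectrum of its Hessian lies everywhere in a fixed compact subset of $(-\infty,0)$. If $\pi_0$ has a density and $\sum\sigma_n^2<\infty$, then $\pi_n\Rightarrow\delta_{\theta_\star}$.*

Every log-likelihood covered by Theorem 4, such as $-|\theta|^2/2$, can serve as $\ell_0$.

## 3. Main result

We begin with the construction. Between the maximizer and a target $z$ we place low bumps whose radii $s_j$ grow geometrically. Perturbations of scale $s_j$ remove the advantage of the narrower bumps but not of the others, so the mass moves forward even when this takes it downhill. The stages shorten geometrically, which leaves the mass remaining on higher ground no time to recover. Stage $j$ covers a distance proportional to $\omega(s_j)$, and summing these distances produces $\Lambda_n(\omega)$.

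Let $\mathcal P_R$ be the set of probability measures with $\mu(U(0,R))\ge1/2$. Zero scales are allowed in the next lemma and will be removed later.

**Lemma 5.** *Suppose Assumption 3, and let $\omega\le1$ be a modulus with $\sup_n\Lambda_n(\omega)=\infty$. Let $z\in\mathbb R^d$, $0<\varepsilon<1/2$, $N\ge0$ and $R\ge1$. Then there are a compactly supported Lipschitz function $g$ with $\|g\|_\omega\le2\varepsilon$, an integer $n>N$, and scales $\sigma_i\in[0,b_i]$, $N<i\le n$, with sum at most $\varepsilon$, such that for $\ell=\ell_0+g$,*

$$
B_n\circ\cdots\circ B_{N+1}(\mu)\big(U(z,\varepsilon)\big)\ge1-\varepsilon\qquad\text{for all }\mu\in\mathcal P_R .
$$

*Proof.* **Step 1: constants.** Let $a$ maximize $\ell_0$, and assume without loss of generality that $\ell_0(a)=0$. Let $D$ be the closed ball with centre $a$ and radius $|z-a|+1$. Put $f=\max(\ell_0,\min_D\ell_0)$. Then $\ell_0\le f\le0$, and $f=\ell_0$ on $D$. Since $f$ is constant outside a compact set, it is $L$-Lipschitz for some $L\ge2$. Set

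$$
w=1+\frac{8|z-a|}\varepsilon,\qquad C=1+\mathbb E e^{|\xi|},\qquad c=\frac{v_d}{2^d}\min_{|u|\le w+1}K(u)e^{-|u|}\in(0,1).
$$

Choose $H\ge1$ so that $\alpha=ce^{H/2}$ satisfies $C^2/(c\alpha)\le\varepsilon/4$. Choose $Q\ge2$ with $Q^d\ge2v_de^{2H}$, and put $\beta=\varepsilon/(8HL)$.

Next we take a large integer $p$ for which $\Lambda_p(\omega)$ is also large. The constants above do not depend on $p$. We have $\omega(r)/r\to\infty$ as $r\to0$, since otherwise $\Lambda_n(\omega)=O(b_n)$. We may therefore assume that $b_p\le\varepsilon$ and that $\beta\omega(r)\ge r$ for $r\le b_p$.

**Step 2: the bumps.** Let $s_0$ be the least $r\in[1/p,b_p]$ with $\omega(r)\ge\sqrt r$. It exists once $\Lambda_p(\omega)>2$. Put $s_j=Q^js_0$. For $j\ge1$ with $s_j\le b_p$, define

$$
k_j=\lfloor\beta\omega(s_j)/s_j\rfloor\ge1,\qquad t_j=\lceil H/(\varepsilon\omega(s_j))\rceil .
$$

Then

$$
\tfrac12\beta\omega(s_j)\le k_js_j\le\beta,\qquad H\le t_j\varepsilon\omega(s_j)\le2H,\qquad 2k_jt_j\le\frac1{2Ls_j}.\tag{2}
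$$

Splitting the integral at the points $s_j$ gives

$$
\Lambda_p(\omega)\le2+(\log Q)\Big(1+\sum_{j\ge1,\ s_j\le b_p}\omega(s_j)\Big).
$$

So if $\Lambda_p(\omega)$ is large enough, there is a least $J\ge1$ with $s_J\le b_p$ and $w\sum_{j=1}^Jk_js_j\ge|z-a|$. By minimality,

$$
\sum_{j=1}^Jk_js_j\le\varepsilon/8+\beta\le\varepsilon/4.\tag{3}
$$

Choose points $x_0=a,x_1,\dots,x_J=z$ on the segment from $a$ to $z$ with $|x_j-x_{j-1}|\le wk_js_j$. Put $U_j=U(x_j,s_j)\subset D$ and $G_j=\bigcup_{i=j}^JU_i$. Let $\tilde\omega(r)=\min\{\omega(r),\,r\omega(s_0)/s_0\}$, with $\tilde\omega(0)=0$, and define

$$
g(x)=\varepsilon\,\tilde\omega\Big(\max_{0\le j\le J}(s_j-|x-x_j|)_+\Big).
$$

The inner function is $1$-Lipschitz. The function $\tilde\omega$ is Lipschitz, nondecreasing and concave, hence subadditive. Thus $g$ is Lipschitz with compact support, and $\|g\|_\omega\le2\varepsilon$. Moreover, $\ell-f\le g$ everywhere, with equality on $D$.

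**Step 3: the schedule.** An *$(s,t)$-block* is one iteration of scale $s$ followed by $t-1$ iterations of scale zero. Up to normalization, it acts by $\mu\mapsto e^{t\ell}K_s\mu$. We work with these unnormalized measures.

Start with one $(\sigma,\lceil p/2\rceil)$-block, where $\sigma=\min(b_{N+1},\varepsilon/2)$. Then run stages $j=1,\dots,J$, where stage $j$ consists of $2k_j$ blocks of type $(s_j,t_j)$. By (3), the scales sum to at most $\varepsilon$. By (2), from the start of stage $j$ onward, the number $m$ of iterations remaining satisfies

$$
m\le1/(Ls_j).\tag{4}
$$

In particular, the schedule ends at a time $n\le N+\lceil p/2\rceil+p/4\le p$, for large $p$. Since $s_j\le b_p$, all scales respect the envelope.

Between blocks, let $\nu$ be the current measure multiplied by $e^{mf}$, where $m$ is the number of iterations remaining. We show by induction that

$$
\nu(G_{j-1})\ge\tfrac12\nu(\mathbb R^d)\quad\text{at the start of stage }j.\tag{5}
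$$

Consider $j=1$. Off $G_0$ we have $\ell\le0$ and $f\le0$, so $\nu(G_0^c)\le1$. On $U(a,s_0/2)$ we have $mf\ge-1$ and

$$
\ell\ge\tfrac12\varepsilon\omega(s_0)-\tfrac12Ls_0\ge\tfrac14\varepsilon\omega(s_0)\ge\frac{\varepsilon}{4\sqrt p}.
$$

The density of $K_\sigma\mu$ on $U(a,1)$ is at least some $\kappa>0$ that depends neither on $p$ nor on $\mu\in\mathcal P_R$. Hence $\nu(G_0)\ge\kappa v_d(2p)^{-d}e^{\varepsilon\sqrt p/8-1}\ge1$ for large $p$. This proves (5) for $j=1$.

**Step 4: one stage.** Assume (5), and write $s,t,k$ for $s_j,t_j,k_j$. A block of stage $j$ that starts with $m$ iterations remaining maps $\nu$ to $\nu W$, where

$$
W(x,dy)=s^{-d}K\big((y-x)/s\big)\,e^{m(f(y)-f(x))}\,e^{t(\ell-f)(y)}\,dy.
$$

By (4), $m|f(y)-f(x)|\le|y-x|/s$. We need three estimates, each uniform over the blocks of the stage.

(a) *For every $x$, $W(x,G_j^c)\le C$.* The set $G_0^c$, on which $g=0$, contributes at most $\mathbb Ee^{|\xi|}$. The set $G_0\setminus G_j$ has volume at most $2v_d(s/Q)^d$, and $tg\le2H$ on it. Since $K(u)e^{|u|}\le1$, this set contributes at most $2v_dQ^{-d}e^{2H}\le1$.

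(b) *For $x\in G_j$, $W(x,G_j)\ge\alpha$.* Say $x\in U_i$ with $i\ge j$. Pick $x'$ with $|x'-x_i|\le s_i-s$ and $|x'-x|\le s$. The ball $U(x',s/2)$ lies in $U_i$ and within distance $(w+1)s$ of $x$. On this ball, $tg\ge t\varepsilon\tilde\omega(s/2)\ge H/2$. The definition of $c$ now gives the bound.

(c) *From any $x\in G_{j-1}$, the first $k$ blocks carry mass at least $c^k$ into $G_j$.* For $x\in G_j$, this follows from (b). Otherwise $x\in U_{j-1}\subset U(x_{j-1},s/2)$. Divide the segment from $x_{j-1}$ to $x_j$ into $k$ equal parts, and pass through the balls of radius $s/2$ around the division points. Each step has length at most $(w+1)s$ and lands in $D$, where $\ell-f\ge0$. Each therefore contributes a factor of at least $c$.

Let $u_i$ and $u_i'$ be the masses of $G_j$ and $G_j^c$ after $i$ blocks of the stage, scaled so that $u_0+u_0'=1$. By (a) and (b),

$$
u_{i+1}'\le C(u_i+u_i'),\qquad u_{i+1}\ge\alpha u_i.
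$$

By (5) and (c), $u_k\ge c^k/2$, and hence $u_{2k}\ge(c\alpha)^k/2$. Iterating the first inequality gives $u'_{2k}\le C^{2k}+\sum_{i=1}^{2k}C^iu_{2k-i}$. Therefore

$$
\frac{u'_{2k}}{u_{2k}}\le2\Big(\frac{C^2}{c\alpha}\Big)^k+\sum_{i\ge1}\Big(\frac C\alpha\Big)^i\le\frac\varepsilon2+\frac\varepsilon2 .
$$

This gives (5) for the next stage. After stage $J$ we have $m=0$, so $\nu$ is proportional to $B_n\circ\cdots\circ B_{N+1}(\mu)$. Since $G_J\subset U(z,\varepsilon)$, the lemma follows. □

We now show that this construction cannot be improved. Until the end of Proposition 8, suppose Assumptions 1 and 2, let all scales be positive, and normalize so that $\theta_\star=0$ and $\ell(0)=0$. Fix $\rho\le1$ such that $\omega(\rho)\le1$ and Assumption 2 holds on the closed ball of radius $2\rho$. Put

$$
\gamma=-\sup_{|x|\ge\rho}\ell(x)>0,\qquad h=\min(-\ell,\gamma).
$$

Then $h=\gamma$ off $U(0,\rho)$, and $-\ell\le1$ on $U(0,\rho)$. By Assumption 1, $\pi_n(h)\to0$ implies $\pi_n\Rightarrow\delta_0$.

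Let $\Theta_0\sim\pi_0$ and $\Theta_i=\Theta_{i-1}+\sigma_i\xi_i$, with independent standard normal $\xi_i$. Let $\mathbb P_n$ be the law of this walk reweighted by $\exp\sum_{i=1}^n\ell(\Theta_i)$ and normalized. Under $\mathbb P_n$, the endpoint $\Theta_n$ has law $\pi_n$. For $k<n$, define

$$
Z_{k,n}(x)=\mathbb E\Big[\exp\sum_{i=k+1}^n\ell(\Theta_i)\ \Big|\ \Theta_k=x\Big].
$$

**Lemma 6.** *For $k<n$,*

$$
\mathbb E_n\Big[\sum_{i=k+1}^nh(\Theta_i)\,\Big|\,\Theta_k\Big]\le-\log Z_{k,n}(\Theta_k),\qquad 
\mathbb E_n\sum_{i=k+1}^nh(\Theta_i)\le-\log\pi_k(Z_{k,n}).\tag{6}
$$

*For $0<r\le\rho$ and any path $y_k=x,y_{k+1},\dots,y_n$ in $U(0,\rho)$,*

$$
-\log Z_{k,n}(x)\le\sum_{i=k+1}^n\Big\{-\ell(y_i)+\frac{|y_i-y_{i-1}|^2}{2\sigma_i^2}+\omega(r)+\frac{2d^2\sigma_i^2}{r^2}\Big\}.\tag{7}
$$

*If $\sigma_n\to0$, then $n^{-1}\sum_{k=1}^n\pi_k(h)\to0$.*

*Proof.* Put $S=-\sum_{i=k+1}^n\ell(\Theta_i)$. Then $\mathbb E_n[e^S\mid\Theta_k]=1/Z_{k,n}(\Theta_k)$ and $\mathbb E_ne^S=1/\pi_k(Z_{k,n})$. Jensen's inequality and $h\le-\ell$ give (6).

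For (7), start the walk at $\Theta_k=x$. Write $\Delta_i=y_i-y_{i-1}$, and let $F$ be the event that $|\Theta_i-x|\le r$ for all $k<i\le n$. The Gaussian shift formula gives

$$
\mathbb P\big(|\Theta_i-y_i|\le r\text{ for all }i\big)=e^{-\sum|\Delta_i|^2/(2\sigma_i^2)}\;\mathbb E\Big[1_F\,e^{-\sum\langle\Delta_i,\xi_i\rangle/\sigma_i}\Big].
$$

Since $F$ is symmetric, the last exponential may be replaced by a hyperbolic cosine. The expectation is therefore at least $\mathbb P(F)$.

To bound $\mathbb P(F)$, embed the centred walk in a Brownian motion run for time $v=\sum_{i=k+1}^n\sigma_i^2$. For one coordinate $Y$, stop the martingale $\cos(qY_t)e^{q^2t/2}$, with $q=2\sqrt d/r$, at the first zero of the cosine. This shows that $|Y_t|<r/\sqrt d$ on $[0,v]$ with probability at least $e^{-2dv/r^2}$. Hence $\mathbb P(F)\ge e^{-2d^2v/r^2}$. Since $|\Theta_i-y_i|\le r$ implies $\ell(\Theta_i)\ge\ell(y_i)-\omega(r)$, we obtain (7).

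Finally, (6) gives $\pi_k(h)\le-\log\pi_{k-1}(Z_{k-1,k})$, and these normalizing constants telescope. Using (7) with constant paths in $U(0,r)$,

$$
\sum_{k=2}^n\pi_k(h)\le-\log\pi_1(Z_{1,n})\le-\log\pi_1(U(0,r))+2n\omega(r)+\frac{2d^2}{r^2}\sum_{i\le n}\sigma_i^2.
$$

The first term is finite because $\pi_1$ has a positive density. Divide by $n$, let $n\to\infty$, and then let $r\to0$. □

Thus time averages always converge, and the difficulty is to pass to the last iterate. For a fixed horizon $n$, write

$$
a_m=\mathbb E_nh(\Theta_{n-m}),\qquad A_m=\frac1m\sum_{i=0}^{m-1}a_i,\qquad\tau(m)=\sum_{i=n-m+1}^n\sigma_i^2.
$$

In particular, $a_0=\pi_n(h)$.

**Lemma 7.** *For every $\eta>0$ and $C\ge1$ there is $\bar s>0$, independent of $n$, $M$ and the schedule, with the following property. Let $1\le M\le n$ and $s=\max_{n-M<i\le n}\sigma_i$. If $s\le\bar s$ and $\tau(M)\le Cs$, then*

$$
\pi_n(h)\le A_M+4I_\omega(1/M,s)+\eta .
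$$

*Proof.* Choose $\delta\le\rho$ with $\omega(\delta)\le\eta/4$, and $\lambda\in(0,1)$ with $\delta^2/(4\lambda)-3\lambda\ge1$. Let $m_0=\lfloor\lambda/s\rfloor$. For small $s$ we have $m_0-1\ge\lambda/(2s)$ and $2d^2s^2\le\rho^2$.

First let $1\le m\le\min(m_0,M)$ and $x\in U(0,\rho)$. By (7) with a constant path and $r=\rho$, we have $Z_{n-m,n}(x)\ge e^{-3m}$. Since $\ell\le0$ and $\mathbb Ee^{|\xi|^2/4}=2^{d/2}$,

$$
\mathbb P_n\big(|\Theta_n-x|>\delta\mid\Theta_{n-m}=x\big)\le2^{d/2}e^{3m-\delta^2/(4ms^2)}\le2^{d/2}e^{-1/s}.
$$

If instead $\Theta_{n-m}\notin U(0,\rho)$, then $h(\Theta_n)\le\gamma=h(\Theta_{n-m})$. Together these give $a_0\le a_m+\eta/2$ for small $s$, and so

$$
a_0\le A_{\min(m_0,M)}+\eta/2.\tag{8}
$$

This proves the lemma when $M\le m_0$.

Suppose that $M>m_0$. For a constant $\kappa\ge1$ chosen below, set $\kappa'=\kappa(2/\lambda)^{1/4}$ and

$$
r(t)=\kappa s(st)^{-1/4},\qquad \phi(t)=\omega(r(t))+2d^2C\kappa^{-2}(st)^{-1/2}.
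$$

For $t\ge m_0-1$ and small $s$, we have $r(t)\le\kappa's\le\rho$.

Let $m_0\le m<M$ and condition on $\Theta_{n-m}=x$. The conditional mean of $m^{-1}\sum_{i>n-m}h(\Theta_i)$ is at most $h(x)+\phi(m)$. This is immediate if $h(x)=\gamma$. Otherwise it follows from (6) and (7), with the constant path, radius $r(m)$ and $\tau(m)\le Cs$. Hence $A_m\le a_m+\phi(m)$, and

$$
A_{m+1}=\frac{mA_m+a_m}{m+1}\ge A_m-\frac{\phi(m)}{m+1}.
$$

We sum over $m$ and use that $\phi$ is decreasing:

$$
A_{m_0}-A_M\le\int_{m_0-1}^M\frac{\phi(t)}t\,dt\le4I_\omega\big(r(M),\kappa's\big)+4d^2C\kappa^{-2}(2/\lambda)^{1/2}.
$$

Fix $\kappa$ so that the last term is at most $\eta/4$. Since $r(M)\ge\min(s,1/M)$, the other term is at most $4I_\omega(1/M,s)+4\omega(\kappa's)\log\kappa'$. For small $s$ we have $4\omega(\kappa's)\log\kappa'\le\eta/4$. Combining this with (8) finishes the proof. □

**Proposition 8.** *Suppose Assumptions 1 and 2, and let the schedule be admissible. If $\Lambda_n(\omega)\to0$, or if $(\sigma_n)$ is nonincreasing, then $\pi_n\Rightarrow\delta_{\theta_\star}$ for every $\pi_0$.*

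*Proof.* Fix a negative power of two $\eta\le\min(1/2,\gamma/28)$. We claim that, for all large $N$,

$$
\pi_N(h)\le\eta^2\quad\Longrightarrow\quad\pi_n(h)\le14\eta\quad\text{for }N\le n\le2N.\tag{9}
$$

By Lemma 6, every large $n$ has some $N\in[n/2,n]$ with $\pi_N(h)\le\eta^2$. So (9) implies the proposition.

Fix $r\le\rho$ with $\omega(r)\le\eta/2$. Take $N$ so large that $b_N\le1$ and $2d^2b_N^2/r^2\le\eta/2$. After time $N$, the last two terms in (7) then total at most $\eta$ per step.

We prove (9) by induction on $n>N$. Let $M\in\{1,2,4,\dots\}$ be the least value for which

$$
2M>n-N\qquad\text{or}\qquad\tau(2M)-\tau(M)\ge\frac1{\eta^2M}.
$$

By minimality, $M\le n-N\le N$. We first show that $A_M\le6\eta$.

*Case 1: $2M>n-N$.* Markov's inequality gives $\pi_N(h<\eta)\ge1-\eta$. By (6), and (7) with constant paths,

$$
MA_M\le-\log\pi_N(Z_{N,n})\le-\log(1-\eta)+2\eta(n-N)\le6\eta M.
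$$

*Case 2: $2M\le n-N$.* Here $1/(\eta^2M)\le\tau(2M)-\tau(M)\le M$, so $\eta M$ is a positive integer. Split $(n-2M,n-M]$ into $1/\eta$ intervals of length $\eta M$. One of them, say $(k,k+\eta M]$, has total variance $v\ge1/(\eta M)$.

Since $N\le k<n$, the induction hypothesis gives $\pi_k(U(0,\rho))\ge1/2$. For $x\in U(0,\rho)$, apply (7) to the path

$$
y_i=x\Big(1-v^{-1}\sum_{j=k+1}^i\sigma_j^2\Big)_+ ,
$$

which reaches $0$ after $\eta M$ steps. With (6), this gives

$$
MA_M\le-\log\pi_k(Z_{k,n})\le\log2+\eta M+\frac1{2v}+2\eta M\le6\eta M.
$$

In either case, put $M'=\lceil M/2\rceil$ and $s=\max_{n-M'<i\le n}\sigma_i\le b_N$. Since $h\ge0$, we have $A_{M'}\le12\eta$. The minimality of $M$ gives, with $m$ running over powers of two,

$$
\tau(M')\le s^2+\sum_{m<M'}\min\Big(ms^2,\frac1{\eta^2m}\Big)\le(3+2\eta^{-2})s.
$$

For large $N$, Lemma 7 therefore yields $\pi_n(h)\le13\eta+4I_\omega(1/M',s)$.

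We always have $I_\omega(1/M',s)\le\Lambda_N(\omega)$, and this integral vanishes if $M=1$. If the schedule is nonincreasing and $M\ge2$, then

$$
M's^2\le\tau(2M')-\tau(M')<1/(\eta^2M'),
$$

so $I_\omega(1/M',s)\le\omega(b_N)\log(1/\eta)$. Under either hypothesis of the proposition, $4I_\omega(1/M',s)\le\eta$ for large $N$, uniformly in $n\le2N$. This closes the induction. □

**Theorem 9.** *Let $d\ge1$, let $\omega$ be a modulus, and let $(b_n)$ be an envelope.*

*(i) If $\sup_n\Lambda_n(\omega)<\infty$, then $\pi_n\Rightarrow\delta_{\theta_\star}$ for every $\ell\in\mathcal L_\omega$, every $\pi_0$ and every admissible schedule.*

*(ii) If $\sup_n\Lambda_n(\omega)=\infty$ and $\ell_0$ satisfies Assumption 3, then all $g$ in a dense $G_\delta$ subset of $\mathcal C_\omega$ have the following property. The function $\ell=\ell_0+g$ belongs to $\mathcal L_\omega$. For every $\pi_0$ there is an admissible schedule with $\sum\sigma_n<\infty$ such that every point mass $\delta_z$, $z\in\mathbb R^d$, is the weak limit of a subsequence of $(\pi_n)$.*

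*Proof.* (i) Take a closed ball around $\theta_\star$, of radius at most $1/2$, on which $\ell$ has modulus $o(\omega)$. For each integer $k\ge1$ there is $L_k\ge1$ such that, on this ball,

$$
|\ell(x)-\ell(y)|\le L_k|x-y|+\omega(|x-y|)/k.
$$

So Assumption 2 holds with the modulus $\omega'(r)=\inf_k\{L_k\min(r,1)+\omega(r)/k\}$. For every $k$ we have $\Lambda_n(\omega')\le L_kb_n+\Lambda_n(\omega)/k$. Hence $\Lambda_n(\omega')\to0$, and Proposition 8 applies.

(ii) Multiplying $\omega$ by a constant, we may assume that $\omega\le1$. Let $\mathcal G(z,\varepsilon,N,R)$ be the set of $g\in\mathcal C_\omega$ for which there are $n>N$ and scales $\sigma_i\in[0,b_i]$, $N<i\le n$, with sum at most $\varepsilon$, such that for $\ell=\ell_0+g$,

$$
\inf_{\mu\in\mathcal P_R}B_n\circ\cdots\circ B_{N+1}(\mu)\big(U(z,\varepsilon)\big)>1-2\varepsilon.
$$

This set is open, because changing $\ell$ by at most $\delta$ changes each probability by a factor of at most $e^{2n\delta}$. It is also dense. Indeed, for any compactly supported Lipschitz $g_0$, we can apply Lemma 5 to $\ell_0+g_0$ with an arbitrarily small $\varepsilon'\le\varepsilon$.

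Let $\mathcal U_k$ be the set of $g$ for which the maximizers of $\ell_0+g$ form a set of diameter less than $1/k$. It is open, because under uniform convergence of $g$ the maximizers stay bounded and their limit points maximize the limit. It is dense: if $a$ is a maximizer, adding a small positive multiple of $(1/(3k)-|x-a|)_+$ confines all maximizers to $U(a,1/(3k))$.

Intersect all the $\mathcal U_k$ and all the $\mathcal G(z,\varepsilon,N,R)$ with $z\in\mathbb Q^d$, rational $\varepsilon\in(0,1/2)$, and integers $N\ge0$ and $R\ge1$. By Baire's theorem, the result is a dense $G_\delta$. Fix $g$ in it.

The function $\ell=\ell_0+g$ is continuous, tends to $-\infty$ and has a unique maximizer, so Assumption 1 holds. As noted in the proof of Lemma 5, $r=o(\omega(r))$. Since $g$ is a $\|\cdot\|_\omega$-limit of Lipschitz functions, it follows that $\ell\in\mathcal L_\omega$.

Let $(z_j)_{j\ge1}$ list every point of $\mathbb Q^d$ infinitely often, and put $\varepsilon_j=2^{-j-1}$. We build the schedule in rounds. Suppose that the first $j-1$ rounds have defined it up to time $N$. Choose $R$ with $\pi_N\in\mathcal P_R$, and append the scales supplied by $\mathcal G(z_j,\varepsilon_j,N,R)$. At their final time $n_j$,

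$$
\pi_{n_j}\big(U(z_j,\varepsilon_j)\big)>1-2\varepsilon_j.\tag{10}
$$

Since $e^\ell$ is bounded and continuous, dominated convergence shows that $\pi_{n_j}$ is weakly continuous in the appended scales. We may therefore replace their zero entries by small positive numbers while preserving (10) and the envelope, and keeping their sum at most $2\varepsilon_j$.

The resulting schedule is admissible and summable. By (10), $\delta_z$ is a subsequential limit of $(\pi_n)$ for every $z\in\mathbb Q^d$. The set of subsequential limits is closed, so the same holds for every $z\in\mathbb R^d$. □

**Corollary 10.** *In (a) and (b), fix a modulus with $\omega(0+)=0$ and let $\ell$ range over the functions satisfying Assumptions 1 and 2. Convergence means $\pi_n\Rightarrow\delta_{\theta_\star}$ for every $\pi_0$, and all scales are positive.*

*(a) Convergence holds for all such $\ell$ and all schedules with $\sum\sigma_n^2<\infty$ if and only if $\int_0^1\omega(r)\,dr/r<\infty$. The criterion is the same for summable schedules, and for schedules that merely tend to zero.*

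*(b) Let $b_n=n^{-a}$ with $0<a<1$. Convergence holds for all such $\ell$ and all admissible schedules if $\omega(r)\log(1/r)\to0$ as $r\to0$. It fails for some of them if $\limsup_{r\to0}\omega(r)\log(1/r)=\infty$.*

*(c) Convergence holds for all continuous $\ell$ satisfying Assumption 1 and all admissible schedules if and only if $\sup_nnb_n<\infty$.*

*Proof.* A member of $\mathcal L_\omega$ satisfies Assumption 2 when $\omega(0+)=0$. So Proposition 8 gives the positive statements and Theorem 9(ii) gives the negative ones, once we evaluate $\Lambda_n$.

(a) If the integral converges, take $b_n=\sup_{k\ge n}\sigma_k$. Then $\Lambda_n(\omega)\le\int_0^{b_n}\omega(r)\,dr/r\to0$. If it diverges, choose $0=n_0<n_1<\cdots$ with $I_\omega(1/n_k,1/k)\ge k$, and put $b_n=1/k$ for $n_{k-1}<n\le n_k$. Then $\Lambda_n(\omega)$ is unbounded.

(b) We have $(1-a)\,\omega(1/n)\log n\le\Lambda_n(\omega)\le(1-a)\,\omega(n^{-a})\log n$.

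(c) If $nb_n$ is bounded, then $\Lambda_n(\omega)\le\omega(b_n)\log^+(nb_n)\to0$ for any modulus with $\omega(0+)=0$. Otherwise take $\omega\equiv1$, for which $\Lambda_n(\omega)=\log^+(nb_n)$ is unbounded. □

In the examples of Theorem 9(ii), $\pi_n(\psi)$ fails to converge for every nonconstant bounded continuous $\psi$. No such $\psi$ can therefore satisfy $\pi_n(\psi)\le\pi_{n-1}(\psi)+\epsilon_n$ with summable errors, which is the type of inequality behind Theorem 4. The bad schedules are tailored to $\ell$ and $\pi_0$. They are necessarily non-monotone by Proposition 8, and their time averages still converge by Lemma 6.

Theorem 9 is exact for the classes $\mathcal L_\omega$. It does not decide the borderline case in which the modulus of $\ell$ is $O(\omega)$ but not $o(\omega)$, while $\Lambda_n(\omega)$ is bounded but does not tend to zero.
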